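# Even Rough Invariants of Neural Networks Are Hard to Find

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ensign, Neville, Paul and Venkatasubramanian proved that it is NP-hard to find a nontrivial permutation of the inputs under which a threshold network is invariant. Their result tolerates polynomially many exceptions among the $2^n$ inputs. It leaves open whether one can find permutations that work on most inputs, and whether exact invariants can be found for a single perceptron.

We show that both tasks are NP-hard. For every $\delta>0$, even if some nontrivial permutation changes the output on at most an $n^{-1+\delta}$ fraction of inputs, it is NP-hard to find one that changes it on less than a $1/4-1/n$ fraction. This holds for networks with two hidden layers, one output and polynomially bounded weights. Both parameters are essentially optimal: a random transposition achieves $1/4+O(1/n)$, and with $O(1/n)$ in place of $n^{-1+\delta}$ the gap problem lies in coAM. For a single perceptron, deciding whether any nontrivial invariant permutation exists is coNP-complete.

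**Keywords:** Neural Networks, Hardness of Approximation, Permutation Invariance

## 1. Introduction

How much of a network's symmetry can be read from its weights? The transformations that a network ignores describe the representation it has learned, so an algorithm that recovered them would help to explain the network. Ensign et al. (2017) identified an obstacle. Their main theorem (Theorem 6) says that finding even one nontrivial invariant permutation of the input bits is NP-hard.

That theorem leaves room for optimism. Its reduction hinges on whether a KNAPSACK verifier accepts any input at all, and accepting inputs may be exponentially rare. A user who wants an explanation would be content with a permutation that preserves the output 99% of the time. Such a permutation can be checked by sampling, and the theorem does not rule out finding one. One might also hope that simple networks are easier, and Ensign et al. close by asking about a single perceptron.

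### 1.1. Our Contributions

The *defect* of a permutation is the fraction of inputs on which it changes the output. Our main result is that it is NP-hard to distinguish networks having a nontrivial permutation of defect at most $n^{-1+\delta}$ from networks in which every nontrivial permutation has defect at least $1/4-1/n$ (Section 4). The tolerated error thus grows from $\mathrm{poly}(n)/2^n$ to a constant. The reduction is deterministic.

We then show that the constant $1/4$ cannot be raised, and that the exponent $-1$ cannot be reached unless the polynomial hierarchy collapses (Section 5).

Finally, we show that the exact problem and its deficient variant remain NP-hard for one threshold gate (Section 6). This strengthens Theorems 6 and 11 of Ensign et al. and answers their question.

## 2. Related Work

Testing a given symmetry of a Boolean function is coNP-complete (Maurer, 2011), even for a given transposition and a weighted majority function (Matsui and Matsui, 2001). Our perceptron reduction has to control all permutations at once. Agrawal and Thierauf (1996) studied exact isomorphism of Boolean formulas. O'Donnell et al. (2014) proved hardness of approximate graph isomorphism under Feige's random 3XOR hypothesis.

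Our reduction passes through the minimum distance of a linear code. This is hard to approximate within every constant factor (Dumer et al., 2003), also under deterministic reductions (see Bhattiprolu et al., 2025). For the related nearest codeword problem, Song obtained the factor $N^{1-\delta}$, building on a polynomial factor due to OpenAI (see Gao, 2026). We need such a factor for minimum distance itself. A recent preprint on the shortest vector problem (arXiv:2612.12869) also treats minimum distance and may well contain the bound we need. We have not checked its statements. We therefore claim no priority for that bound, and give a full proof in Appendix A.

Several ideas are borrowed. Encoding linear equations by swaps comes from Cai et al. (1992). Our graph gadget is in the spirit of the robustly self-ordered graphs of Goldreich and Wigderson (2021). The protocol in Section 5 follows the pattern of Goldreich and Goldwasser (2000). The appendix uses the expanders of Guruswami et al. (2009), whose linear form was noted by Cheraghchi (2010). It also draws on the sum-check protocol (Lund et al., 1992) and on the fact that a few projections can determine a very large point set (Matoušek et al., 2008).

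## 3. Preliminaries

A *network* $\varphi$ is a circuit of threshold gates with integer weights and inputs in $\{0,1\}^n$. A *perceptron* is a single gate. The group $S_n$, with identity $e$, acts by $(\pi\circ x)_{\pi(i)}=x_i$. We write $\mathbb F$ for the field with two elements and $|c|$ for Hamming weight. Logarithms are to base 2. In asymptotic statements we assume that instances are sufficiently large.

**Definition 1 (Defect)** *For $x$ uniform in $\{0,1\}^n$, let*
$$\mathrm{def}_\varphi(\pi)=\Pr_x[\varphi(\pi\circ x)\ne\varphi(x)],\qquad \mathrm{def}(\varphi)=\min_{\pi\ne e}\mathrm{def}_\varphi(\pi).$$

Note that $\pi$ and $\pi^{-1}$ have the same defect. The problem FINDP of Ensign et al. asks for a permutation $\pi\neq e$ of defect zero, or a report that none exists. Their DEFICIENTFINDP allows defect $\mathrm{poly}(n)/2^n$. We study the following gap problem.

**Problem 3.1 (GAPSYM$_{\epsilon,\beta}$)**

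***Input:*** *A network $\varphi$ with either $\mathrm{def}(\varphi)\le\epsilon$ or $\mathrm{def}(\varphi)\ge\beta$.*

***Output:*** YES *in the first case and* NO *in the second.*

## 4. Finding a rough invariant is hard

**Theorem 2** *Fix $\delta\in(0,1)$, and let $\epsilon=n^{-1+\delta}$ and $\beta=1/4-1/n$. Then* GAPSYM$_{\epsilon,\beta}$ *is NP-hard under deterministic many-one reductions, even for networks with two hidden layers, one output and polynomially bounded weights. It is also NP-hard to find a permutation $\pi\ne e$ of defect less than $\beta$ when promised that $\mathrm{def}(\varphi)\le\epsilon$.*

The starting point is the following statement, proved in Appendix A.

**Theorem 3** *Fix $\gamma\in(0,1/2)$. Given a linear code $\mathcal C\subseteq\mathbb F^N$, it is NP-hard under deterministic many-one reductions to distinguish whether some nonzero codeword has weight at most $N^\gamma$, or every nonzero codeword has weight at least $N^{1-\gamma}$.*

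We first build a function with many outputs whose rough invariants correspond to light codewords. We then merge its outputs. Both steps keep the number of inputs nearly linear in $N$.

### 4.1. From codewords to permutations

Let $\mathcal C=\ker H$, where $H$ has at most $N$ rows, and let $2\le d\le N$. Put $b=\lceil4\log N\rceil$ and $\ell=\lfloor\log d\rfloor$. For each $i\in[N]$ we take input strings $p_i,q_i\in\{0,1\}^b$ and $r_i\in\{0,1\}^\ell$. Let $o_i$ be 1 if $p_i>q_i$ as binary numbers, and 0 otherwise. The function $\Phi$ has the following outputs, computed over $\mathbb F$:

1. every bit $r_{ia}$;
2. every sum $p_{ia}+q_{ia}$;
3. every sum $p_{ia}p_{ia'}+q_{ia}q_{ia'}$ with $a<a'$;
4. the vector $Ho$;
5. every product $o_i\prod_a r_{ia}$.

There are $O(N\log^2N)$ inputs and outputs. For $c\in\mathbb F^N$, let $\pi_c$ exchange $p_i$ with $q_i$ whenever $c_i=1$.

**Lemma 4** *If $c\in\mathcal C$, then $\mathrm{def}_\Phi(\pi_c)\le2|c|/d+N^{-2}$. Conversely, if $\mathrm{def}_\Phi(\pi)<1/2-N^{-2}$, then $\pi=\pi_c$ for some $c\in\mathcal C$ with $|c|<d$.*

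**Proof** The permutation $\pi_c$ preserves outputs 1–3. Except with probability $N2^{-b}\le N^{-2}$, we have $p_i\ne q_i$ for all $i$, and then $\pi_c$ replaces $o$ by $o+c$. On these inputs $\Phi$ changes exactly when $Hc\ne0$, or when some $r_i$ with $c_i=1$ is all ones. The latter event has probability $1-(1-2^{-\ell})^{|c|}$. This is at most $2|c|/d$, and it exceeds $1/2$ if $|c|\ge d$. Both claims follow for permutations of the form $\pi_c$.

Suppose that $\pi$ is not of this form. If it moves some $r_{ia}$, or does not map some pair $\{p_{ia},q_{ia}\}$ to itself, then an output of type 1 or 2 changes by a nonzero linear form. The defect is then at least $1/2$.

Otherwise, for some $i$, it swaps exactly the pairs indexed by a nonempty proper subset $A\subset[b]$. For $a\in A$ and $a'\notin A$, the output of type 3 changes by $(p_{ia}+q_{ia})(p_{ia'}+q_{ia'})$. So the defect is at least
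$$(1-2^{-|A|})(1-2^{-(b-|A|)})\ge\tfrac12(1-2^{-b/2})\ge\tfrac12-N^{-2}.\qquad\blacksquare$$

### 4.2. One output is enough

An inner product with fresh input bits merges the outputs, but the fresh bits may create new symmetries. We prevent this by adding a quadratic form.

**Lemma 5** *Let $\Phi$ have input set $X$ and outputs $\Phi_1,\dots,\Phi_J$, and put $w=|X|+J$. In polynomial time we can choose $O(w)$ new inputs, including $y_1,\dots,y_J$, and a quadratic form $Q$ in the new inputs, such that*
$$\varphi=Q+\sum_j y_j\Phi_j\pmod 2$$
*has the following properties. If $\pi$ moves a new input, then $\mathrm{def}_\varphi(\pi)\ge1/4$. Otherwise $\mathrm{def}_\varphi(\pi)=\mathrm{def}_\Phi(\pi)/2$.*

**Proof** Let $M=2^k$ be the least power of two with $M>8w$ and $k\ge10$. The new inputs are the vertices of a bipartite graph. One side consists of *anchors*, the points $a=(a_0,\dots,a_{k-1})\in\mathbb F^k$. The other consists of *tags*, which are distinct nonzero functions on $\mathbb F^k$ of degree at most 3. A tag is adjacent to the anchors at which it equals 1.

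We take $M+1$ pairs of tags $\{g,1+g\}$ and, for each $i$, another $2^i$ pairs $\{a_ig,a_i(1+g)\}$. In each pair $g$ has degree at most 2. These $4M$ tags can be chosen greedily, since there are at least $2^{\binom{k-1}2}$ candidates for the first member of a pair and at most $8M+2$ are excluded.

Anchor $a$ has degree $M+1+\sum_i2^ia_i$, while tags have degree at most $M$. Hence no other vertex has the same degree as a given anchor. From $J$ pairs of the first kind, choose one tag each to be $y_1,\dots,y_J$. Let $Q$ be the sum of $z_uz_v$ over all edges $uv$, where $z_v$ is the value of input $v$. Regard $X$ as a set of isolated vertices, and write $\Gamma$ for neighborhoods.

If $\pi$ fixes all new inputs, then $\varphi$ changes by the inner product of $y$ with the change in $\Phi$. This gives the second property.

For the first, suppose that $\mathrm{def}_\varphi(\pi)<1/4$. Let $W=X\cup\{y_1,\dots,y_J\}$, and obtain $\varphi'$ from $\varphi$ by renaming each $z_v$ to $z_{\pi(v)}$. For $u\notin W\cup\pi W$ we can write $\varphi+\varphi'=z_u\lambda+\psi$, where neither $\lambda$ nor $\psi$ involves $z_u$, and
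$$\lambda=\sum_{v\in\Gamma(u)}z_v+\sum_{v\in\pi\Gamma(\pi^{-1}u)}z_v.$$
If $\lambda$ were a nonzero form, then $\varphi\neq\varphi'$ would hold with probability at least $1/4$. Therefore
$$\Gamma(u)=\pi\Gamma(\pi^{-1}u)\quad\text{for all }u\notin W\cup\pi W.\tag{1}$$

Equation (1) applies to all but at most $w$ anchors. For each of these, comparing degrees gives $\pi u=u$, and so $\pi\Gamma(u)=\Gamma(u)$. Thus, for every vertex $v$, the anchors adjacent to $v$ and those adjacent to $\pi v$ differ in at most $w<M/8$ points. Both sets have indicator functions of degree at most 3, and distinct such functions differ in at least $M/8$ points. So the two sets are equal. It follows that $\pi$ fixes every tag.

Now (1) applies to every tag outside $W$. Consider the tags in those pairs that contain no $y_j$. Each $v$ has as many neighbors among them as $\pi v$ does. This number is $M+1-J+\sum_i2^ia_i>0$ for an anchor $a$, and zero for every other vertex. So $\pi$ fixes every anchor as well. ■

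**Proof of Theorem 2** Take a code from Theorem 3 with $\gamma=\delta/3$. Apply Lemma 4 with $d=N^{1-\gamma}$, and then Lemma 5. The resulting function $\varphi$ has $n$ inputs, where $N\le n=O(N\log^2N)$.

A nonzero codeword of weight at most $N^\gamma$ gives
$$\mathrm{def}(\varphi)\le N^{2\gamma-1}+N^{-2}\le n^{-1+\delta}.$$
Conversely, since $n\le N^2$, every $\pi\ne e$ of defect less than $1/4-1/n$ equals $\pi_c$ for a nonzero codeword with $|c|<d$. This proves the gap. Whether a permutation has this form can be checked in polynomial time, so the search problem is hard too.

It remains to compute $\varphi$ by a network. It is the parity of polynomially many terms, each a product of input bits and at most one $o_i$. Each term is a threshold gate with polynomially bounded weights. For example, $o_iz_1\cdots z_j=1$ exactly when
$$p_i-q_i+2^{b+1}(z_1+\dots+z_j-j)\ge1.$$
Let $S$ be the integer sum of the terms. The second hidden layer computes the indicators $[S\ge j]$, and the output gate tests whether $\sum_{j\ge1}(-1)^{j+1}[S\ge j]\ge1$. ■

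On integer arguments a threshold gate is a difference of two ReLUs, so the theorem also holds with ReLU hidden layers.

## 5. Neither parameter can be improved

**Proposition 6** *For every $\varphi:\{0,1\}^n\to\{0,1\}$, the average defect of a transposition is at most $\frac14+\frac1{2(n-1)}$.*

**Proof** If a string $y$ has $a$ zeros, consider the $a$ strings obtained by turning one zero on. At most $a^2/4$ pairs of them have different outputs. Every pair $\{x,\tau\circ x\}$ of distinct strings related by a transposition $\tau$ arises from exactly one $y$ and determines $\tau$. Hence $\sum_\tau\mathrm{def}_\varphi(\tau)\le2\,\mathbb E[a^2/4]=n(n+1)/8$. Divide by $\binom n2$. ■

**Theorem 7** *For all constants $c,\beta>0$,* GAPSYM$_{c/n,\beta}$ *is in coAM. It is therefore not NP-hard under many-one reductions unless the polynomial hierarchy collapses.*

**Proof** We give a protocol for NO instances. The verifier picks a secret uniform $\rho\in S_n$ and $r=\lceil2n\ln n/\beta\rceil$ uniform inputs $x_i$. It sends the pairs $(x_i,\varphi(\rho\circ x_i))$ and asks the prover for $\rho$. Given this message, $\rho$ is uniform among the permutations consistent with it. Call the message *ambiguous* if there are at least two of these.

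If $\mathrm{def}(\varphi)\ge\beta$, each $\rho'\ne\rho$ is consistent with probability $(1-\mathrm{def}_\varphi(\rho'\rho^{-1}))^r\le n^{-2n}$. The message is then ambiguous with probability at most $n^{-n}$. If some $\pi\ne e$ has defect at most $c/n$, then $\pi\rho$ is consistent with probability at least $(1-c/n)^r=n^{-O(1)}$.

Send polynomially many independent messages at once, and accept if all answers are right. On NO instances the prover succeeds with probability $1-o(1)$. On YES instances some message is ambiguous with probability at least $0.99$, so every prover succeeds with probability at most $0.51$. Constant-round private-coin protocols can be converted to AM protocols (Goldwasser and Sipser, 1986). Finally, $\mathrm{coNP}\subseteq\mathrm{AM}$ collapses the hierarchy (Boppana et al., 1987). ■

## 6. Finding an invariant of a perceptron is hard

**Theorem 8** *Deciding whether a perceptron has a nontrivial invariant permutation is coNP-complete. For each fixed $\delta\in(0,1)$, it is coNP-hard even to distinguish perceptrons that are invariant under all permutations of a set of at least $n-n^\delta$ inputs from those with $\mathrm{def}(\varphi)\ge2^{-n^\delta}$. In particular,* FINDP *and* DEFICIENTFINDP *are NP-hard for perceptrons.*

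We first reduce to transpositions, using the parameters of Chow (1961).

**Lemma 9** *If $\varphi$ is a perceptron and $\pi(i)=j\ne i$, then $\mathrm{def}_\varphi((i\,j))\le\mathrm{def}_\varphi(\pi)$.*

**Proof** Let $c_i=\mathbb E[\varphi(x)x_i]$. Moving a 1 to an input of larger or equal weight never lowers the output, so $|c_i-c_j|=\mathrm{def}_\varphi((i\,j))/2$. On the other hand, $c_i-c_j=\mathbb E[(\varphi(x)-\varphi(\pi\circ x))(x_i-\frac12)]$, which has absolute value at most $\mathrm{def}_\varphi(\pi)/2$. ■

**Proof of Theorem 8** By Lemma 9, one counterexample per transposition certifies that there is no nontrivial invariant. So the problem is in coNP.

Take a SUBSET SUM instance with positive integers $a_1,\dots,a_m<T$ and target $T$. Let $L=100m^2$, $k=\lceil(2L)^{1/\delta}\rceil$ and $\theta=\lfloor k(k+1)/4\rfloor$. Put $a_i=0$ for $m<i\le L$. The perceptron has inputs $x_1,\dots,x_L,y_1,\dots,y_k$. It outputs 1 exactly when
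$$\Big(\sum_i ix_i,\ \sum_ia_ix_i,\ \sum_jjy_j\Big)>(3L/2,\ T,\ \theta)$$
in lexicographic order. Reading each triple as three digits in a sufficiently large base makes this one threshold gate.

We will use a simple fact. Every integer in $[L/2,3L/2]$ is the sum of at least $L/4-1$ disjoint pairs from $[L]$. One of these pairs avoids $[m]$ and any two prescribed indices.

If no subset sums to $T$, the second coordinates never tie. The output then ignores $y$, so every permutation of the $k\ge n-n^\delta$ inputs $y_j$ is an invariant.

Suppose instead that $I\subseteq[m]$ sums to $T$. We bound the defect of each transposition.

**It exchanges $x_i$ with $x_j$, where $j<i$, or with some $y_j$.** Among the other $x$-inputs, turn on just a pair outside $[m]$ whose indices sum to $3L/2+1-i$. If $x_i$ is on and its partner is off, the output is 1. In the opposite case, the first coordinate is at most $3L/2$ and the second is less than $T$, so the output is 0. The defect is at least $2^{-L-1}$.

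**It exchanges $y_i$ with $y_j$, where $j<i$.** Turn on exactly the $x$-inputs in $I$ and a pair outside $[m]$ that brings the first coordinate to $3L/2$. The first two coordinates now tie. Let $S=\sum_{l\ne i,j}ly_l$ and $\tau=\theta-j$. The exchange alters the output whenever $y_i\ne y_j$ and $S=\tau$.

We claim that $\Pr[S=\tau]=\Omega(k^{-3})$. The mean of $S$ is within $k$ of $\tau$, and its standard deviation is $\Theta(k^{3/2})$. By the Berry–Esseen theorem, the event $S\ge\tau-k/2$ has probability $1/2+o(1)$. By edge isoperimetry in the cube, an $\Omega(1/k)$ fraction of strings lie outside this event and are adjacent to it. These strings have $\tau-S\in[k/2,3k/2]$.

Now use the fact above with $k$ in place of $L$. Except with probability $2^{-\Omega(k)}$, every integer in $[k/2,3k/2]$ is the sum of a pair of indices, avoiding $i$ and $j$, whose bits are both off. Turning on the appropriate pair gives $S=\tau$. This map is at most $k^2$-to-one, which proves the claim.

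By Lemma 9, $\mathrm{def}(\varphi)=\Omega(2^{-L}k^{-3})$. For large $m$ this is at least $2^{-2L}\ge2^{-n^\delta}$. ■

Lemma 9 also shows that $\mathrm{def}(\varphi)$ can be estimated for a perceptron by sampling each transposition. So Theorem 2 needs at least one hidden layer unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 7. Conclusions and Future Work

Tolerating errors does not make invariants accessible. Even when a network has a nearly perfect symmetry, it is NP-hard to improve noticeably on the guarantee of a random transposition. Exact symmetries are hard to find already in one neuron.

We do not know whether Theorem 2 holds with a single hidden layer, or where between $O(1/n)$ and $n^{-1+\delta}$ hardness begins. It would also be interesting to locate the analogous threshold for $GL_n(\mathbb R)$ with Gaussian inputs.

## Appendix A. Proof of Theorem 3

By Håstad (2001), it is NP-hard to distinguish satisfiable 3CNF formulas from those in which at most $9/10$ of the clauses can be satisfied. Let $s$ bound the numbers of variables and clauses. Fix $\alpha=\gamma/6$ and $K=s^{\lceil(5+1/\alpha)/\alpha\rceil}$. Implied constants may depend on $\alpha$.

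We encode the formula by linear equations whose unknowns are sets of vectors. We then shorten the vectors until the sets can be written out as indicator vectors.

The sum of two sets means their symmetric difference. For a map $f$ and a set $S$, the *pushforward* $f_*S$ is the set of points with an odd number of preimages in $S$. Pushforward is additive and respects composition, and $|f_*S|\le|S|$. Moreover,
$$\text{at most }|S|-|f_*S|\text{ points of }f_*S\text{ have more than one preimage in }S.\tag{2}$$

**Definition 10 (System)** *A system $\Sigma$ has unknown sets $X_i\subseteq\mathbb F^{d_i}$ and equations $\sum_a(f_a)_*X_{i_a}=\emptyset$. Each equation has at most 8 terms, and each $f_a$ is affine. The* size *is the number of unknowns plus the total number of terms. The* width *is the largest dimension of any space involved. We write $\lambda(\Sigma)$ for the least value of $\max_i|X_i|$ over solutions in which some set is nonempty, or $\infty$ if there is no such solution.*

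### A.1. Lossless hashing

Call a family $(h_u)_{u\in[m]}$ *$\eta$-lossless* if the following holds for every set $S$ with $|S|\le K$. For uniform $u$, the expected number of points of $S$ that share their image with another point of $S$ is at most $\eta|S|$. This implies $\mathbb E_u|(h_u)_*S|\ge(1-\eta)|S|$. The family is *blockwise* $\eta$-lossless if, for every $\ell$, the maps $(x_1,\dots,x_\ell)\mapsto(h_ux_1,\dots,h_ux_\ell)$ are $\eta$-lossless.

**Lemma 11** *The following blockwise $\eta$-lossless families of linear maps can be constructed deterministically in time $\mathrm{poly}(n,K,1/\eta)$.*

*(a) For any $n$ and $\eta\in(0,1)$, maps $h_u:\mathbb F^n\to\mathbb F^t$ with $m=O((n\log^2K/\eta)^{1+1/\alpha})$ and $t\le(1+\alpha)\log K+\log m$.*

*(b) For constant $\eta$, maps $(y,w)\mapsto y+B_uw$ from $\mathbb F^t\times\mathbb F^{10t}$ to $\mathbb F^t$, with $m=(\log K)^{O(1)}$ and $t\le(1+\alpha)\log K+O(\log\log K)$.*

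**Proof** We use Theorem 3.3 of Guruswami et al. (2009). Let $E$ be irreducible of degree $n$ over $\mathbb F_q$. For $u\in\mathbb F_q$ and a polynomial $f$ of degree less than $n$, put
$$h_u(f)=\big((f^{a^i}\bmod E)(u)\big)_{0\le i<r}.$$
That theorem states that $\sum_u|h_u(S)|\ge(q-(n-1)(a-1)r)|S|$ whenever $|S|\le a^r$. When $a$ and $q$ are powers of two, each $h_u$ is $\mathbb F$-linear. We restrict it to $\mathbb F^n\subseteq\mathbb F_q^n$.

Let $\xi=\eta/(4\log K)$ and $\Lambda=n\log K/\xi$. Take $a$ to be the least power of two with $a\ge(2\Lambda)^{1/\alpha}$, take $m=q$ to be the least power of two with $q\ge\Lambda a$, and let $r=\lceil\log K/\log a\rceil$. Then $q\le a^{1+\alpha}$, so $m$ and $t=r\log q$ satisfy the stated bounds. For $1\le|S|\le K$ we get
$$\mathbb E_u\big[|S|-|h_u(S)|\big]\le2\xi(|S|-1),\tag{3}$$
because the left side is at most $\xi|S|$ and vanishes when $|S|=1$.

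Now let $S\subseteq(\mathbb F^n)^\ell$ have at most $K$ points, and arrange them in a prefix tree with one level per block. Order the children of each node by their numbers of leaves, $n_1\ge n_2\ge\cdots$. Discard a child if its block has the same hash as that of an earlier sibling. By (3), at most $2\xi(i-1)$ of the first $i$ children are discarded in expectation. Summation by parts bounds the expected number of leaves lost at this node by $2\xi\sum_{i\ge2}n_i$.

A leaf lies below a child other than the first at most $\log K$ times, since each such step at least halves the leaf count. So at most $2\xi|S|\log K$ leaves are lost in expectation. The surviving leaves have distinct images, so the number of points sharing an image is at most twice the number lost. This proves (a).

For (b), apply (a) with $n=\lceil40\log K\rceil$. Call the output length $t_1$ and put $t=t_1+\log m$, so that $n\ge11t$. Greedily build a subspace of dimension $n-t$ that meets the row space of each $h_u$ only in zero. At every step at most $m2^{t_1}2^{n-t-1}<2^n$ vectors are forbidden, so exhaustive search succeeds.

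The orthogonal complement $V$ of this subspace has dimension $t$ and satisfies $h_u(V)=h_u(\mathbb F^n)$. Hence there is a linear projection $P_u$ onto $V$ with $h_uP_u=h_u$. Every collision of $P_u$ is a collision of $h_u$, so these projections are blockwise $\eta$-lossless. In a basis extending one of $V$ they have the form $y+B_uw$. Restrict $w$ to $10t$ coordinates. ■

### A.2. Encoding the formula

**Lemma 12** *In polynomial time we can construct a system $\Sigma$ of size at most $s^{4+1/\alpha}$ and width $2^{O(\sqrt{\log s}\log\log s)}$ with the following properties. If the formula is satisfiable, then $\lambda(\Sigma)=1$. If at most $9/10$ of its clauses can be satisfied, then $\lambda(\Sigma)>K$.*

**Proof** Let $p=\lceil\sqrt{\log s}\rceil$ and $n=2^p$. View an assignment as a tensor $z\in(\mathbb F^n)^{\otimes p}$. Variable $v$ is read by a product $\varepsilon_{v_1}\otimes\dots\otimes\varepsilon_{v_p}$ of coordinate functionals. Take the maps $h_u$ of Lemma 11(a) with $\eta=1/(20p)$. For $\sigma\in[m]^p$ and $0\le i\le p$, put
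$$H_\sigma=h_{\sigma_1}\otimes\dots\otimes h_{\sigma_p},\qquad H_{\sigma,v,i}=h_{\sigma_1}\otimes\dots\otimes h_{\sigma_i}\otimes\varepsilon_{v_{i+1}}\otimes\dots\otimes\varepsilon_{v_p}.$$
For a clause $C$ on variables $v,v',v''$, let
$$F_{\sigma,C,i}=(H_\sigma,H_{\sigma,v,i},H_{\sigma,v',i},H_{\sigma,v'',i}).$$

For $i\ge1$, obtain $L_{\sigma,C,i}$ from $F_{\sigma,C,i}$ by replacing the $i$th tensor factor of all four components by the identity. This map does not depend on $\sigma_i$. Both $F_{\sigma,C,i-1}$ and $F_{\sigma,C,i}$ are recovered from it by applying their $i$th factors. For $F_{\sigma,C,i}$, this means applying $h_{\sigma_i}$ blockwise.

Introduce unknowns $X_\sigma$, $X_{\sigma,C,i}$ and $Y_{\sigma,C,i}$ in the codomains of $H_\sigma$, $F_{\sigma,C,i}$ and $L_{\sigma,C,i}$. The same unknown $Y_{\sigma,C,i}$ is used for all values of $\sigma_i$. For each $\beta\in\mathbb F^3$ satisfying $C$, introduce also $A_{\sigma,C,\beta}$ in the codomain of $H_\sigma$. The equations are as follows.

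1. $X_{\sigma,C,i-1}$ and $X_{\sigma,C,i}$ are the pushforwards of $Y_{\sigma,C,i}$ under the two maps just described.
2. $X_{\sigma,C,p}$ is the pushforward of $X_\sigma$ under $y\mapsto(y,y,y,y)$.
3. $X_{\sigma,C,0}=\sum_\beta A_{\sigma,C,\beta}\times\{\beta\}$, and the pushforward of $X_{\sigma,C,0}$ to its first component is $X_\sigma$.
4. If $C$ and $C'$ share a variable $v$, then $X_{\sigma,C,0}$ and $X_{\sigma,C',0}$ have the same pushforward to the pair (first component, value of $v$).

Since $m^p\le s^{1+1/\alpha+o(1)}$ and $t=O(\log s)$, the size and width are as stated. A satisfying assignment $z$ gives a solution made of the singletons $\{H_\sigma z\}$, $\{F_{\sigma,C,i}z\}$ and $\{L_{\sigma,C,i}z\}$, with one nonempty $A_{\sigma,C,\beta}$ for each $\sigma$ and $C$.

Conversely, take a solution whose largest set has size $R$, where $1\le R\le K$. By equations 1 and 3, some $Y_{\sigma,C,i}$ has size $R$. By losslessness we can reset $\sigma_i$ so that $|X_{\sigma,C,i}|\ge(1-\eta)R$. If $i<p$, then $Y_{\sigma,C,i+1}$ is at least this large, and we reset $\sigma_{i+1}$ in the same way. Continuing, and using equation 2 at the end, we reach a $\sigma$ with
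$$|X_\sigma|\ge(1-p\eta)R=19R/20.$$

By (2), for each clause $C$, at most a $1/19$ fraction of the points of $X_\sigma$ have more than one preimage in $X_{\sigma,C,0}$. So some $y\in X_\sigma$ has a unique preimage $(y,\beta_C)$ for at least $18/19$ of the clauses. These $\beta_C$ satisfy their clauses by equation 3, and agree on shared variables by equation 4. Thus more than $9/10$ of the clauses can be satisfied. ■

### A.3. Reducing the width

Fix $k=\lceil20/\alpha\rceil$ and $\eta=1/(16k^4)$. From now on, $t$ and $m$ come from Lemma 11(b).

**Lemma 13** *A system $\Sigma$ of width $D$ can be transformed, in time polynomial in its description and $K$, into a system $\Sigma'$ of width at most $t\lceil D/(10t)\rceil+2\lceil D/k\rceil$. The size grows by a factor of at most $(\log K)^{O(1)}$. If $\lambda(\Sigma)=1$, then $\lambda(\Sigma')=1$. If $\lambda(\Sigma)>\kappa$, where $\kappa\le K/8$, then $\lambda(\Sigma')>\kappa/2$.*

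**Proof** Let $V=\mathbb F^{t\lceil D/(10t)\rceil}$. Applying Lemma 11(b) blockwise gives linear maps $B_u:\mathbb F^D\to V$ for which $(y,w)\mapsto y+B_uw$ is $\eta$-lossless. We regard smaller spaces as subspaces of $\mathbb F^D$.

**Construction.** Fix an unknown $X\subseteq\mathbb F^d$. Split the $d$ coordinates into $k$ blocks of size at most $\lceil D/k\rceil$. For $J\subseteq[k]$, let $z_J$ be the projection of $z$ onto the blocks in $J$.

Form a list of linear maps $\mathbb F^d\to V$. It contains the zero map, and it contains $B_vA$ for every $v\in[m]$ and every term $f_*X$ of $\Sigma$, where $f(z)=Az+b$. For $U$ in the list, let $\mathcal M_U$ consist of the linear maps that agree, on each block separately, with $U$ or with some $B_u$. Thus $|\mathcal M_U|\le(m+1)^k$.

For each $M\in\bigcup_U\mathcal M_U$ and each $J$ with $|J|\le2$, create an unknown $T_{M,J}$, called a *table*. It is a set of pairs $(y,w)$ with $y\in V$ and $w$ supported on the blocks in $J$. Whenever $M$ and $M'$ lie in a common $\mathcal M_U$ and agree outside the blocks in $J$, and $J'\subseteq J$, we require that
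$$T_{M',J'}\text{ is the pushforward of }T_{M,J}\text{ under }(y,w)\mapsto(y+(M'-M)w,\ w_{J'}).\tag{4}$$

Finally, replace each equation of $\Sigma$ by $m$ equations, one for each $v$. In the $v$th, a term $f_*X$ with $f(z)=Az+b$ becomes the translate by $B_vb$ of the table $T_{B_vA,\emptyset}$ belonging to $X$. The bounds on width and size follow.

For $\zeta=(y,z)\in V\times\mathbb F^d$, define $\theta_{M,J}(\zeta)=(y+Mz,z_J)$. For any $\zeta$, the singletons $\{\theta_{M,J}(\zeta)\}$ satisfy (4). If $\lambda(\Sigma)=1$, use these with $\zeta=(0,z)$ when $X=\{z\}$, and use empty tables when $X=\emptyset$. This shows that $\lambda(\Sigma')=1$.

The other direction rests on the following claim.

**Claim.** *If the tables belonging to $X$ satisfy (4) and each has size at most $\kappa/2$, then there is a set $Z\subseteq V\times\mathbb F^d$ with $|Z|\le\kappa$ such that $T_{M,J}=(\theta_{M,J})_*Z$ for all $M$ and $J$.*

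For $\sigma\in[m]^k$, the map that agrees with $B_{\sigma_j}$ on each block $j$ lies in every $\mathcal M_U$. We denote it by $\sigma$ in subscripts. Consider any solution of (4) whose largest table has size $R$, where $1\le R\le K$. Put $\mu=\mathbb E_\sigma|T_{\sigma,\emptyset}|$.

*Step 1: typical tables are almost as large as the largest.* Start at a largest table $T_{M,J}$. Replace $M$ on the blocks in $J$ by a random $B_u$, obtaining $M'$. The map from $T_{M,J}$ to $T_{M',\emptyset}$ is the bijection $(y,w)\mapsto(y-Mw,w)$ followed by a lossless hash. So the expected size of $T_{M',\emptyset}$ is at least $(1-\eta)R$.

Next, for $j=1,\dots,k$, pass from the current table $T_{M,\emptyset}$ to $T_{M,\{j\}}$, which is no smaller, and replace block $j$ by a fresh random $B_u$ in the same way. We end at a uniform $\sigma$. Hence
$$\mu\ge(1-(k+1)\eta)R\ge R/2.\tag{5}$$

*Step 2: most points can be lifted.* Call $y\in T_{\sigma,\emptyset}$ *simple* if it has exactly one preimage in each $T_{\sigma,J}$. By (4), these preimages are $(y,z_J)$ for a single vector $z$. They therefore equal $\theta_{\sigma,J}(\zeta)$ for a unique $\zeta$, the *lift* of $y$. Let $Z_\sigma$ be the set of lifts. There are fewer than $k^2$ nonempty sets $J$, so (2) and (5) give
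$$\mathbb E_\sigma[R-|Z_\sigma|]\le k^2(R-\mu)\le k^2(k+1)\eta R.\tag{6}$$

*Step 3: neighboring lifts agree.* Suppose that $\sigma$ and $\sigma'$ differ only in coordinate $i$. For $J\ni i$, equation (4) gives a bijection from $T_{\sigma',J}$ to $T_{\sigma,J}$ that takes $\theta_{\sigma',J}(\zeta')$ to $\theta_{\sigma,J}(\zeta')$. So $\theta_{\sigma,J}$ maps each of $Z_\sigma$ and $Z_{\sigma'}$ injectively into $T_{\sigma,J}$.

For $J=\{i\}$, the two images share at least $|Z_\sigma|+|Z_{\sigma'}|-R$ points. Let $\zeta\in Z_\sigma$ and $\zeta'\in Z_{\sigma'}$ give a shared point. For every $j$, their images in $T_{\sigma,\{i,j\}}$ lie over the same simple point, so these images coincide. Hence $\zeta=\zeta'$. We conclude that
$$|Z_\sigma\setminus Z_{\sigma'}|\le R-|Z_{\sigma'}|.$$

Now take independent uniform $\sigma$ and $\tau$, and change $\sigma$ into $\tau$ one coordinate at a time. Each of the $k+1$ tuples along the way is uniform. By (6),
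$$\mathbb E|Z_\sigma\cap Z_\tau|\ge(1-k^2(k+1)^2\eta)R\ge3R/4.$$
The left side equals $\sum_\zeta\Pr[\zeta\in Z_\sigma]^2$, while $\sum_\zeta\Pr[\zeta\in Z_\sigma]\le R$. So some $\zeta$ lies in $Z_\sigma$ with probability at least $3/4$.

*Step 4: remove that point and repeat.* Add $\{\theta_{M,J}(\zeta)\}$ to every table. This preserves (4) and lowers $\mu$ by at least $1/2$. Initially $\mu\le\kappa/2$. By (5), all tables have size at most $\kappa$ before each such step, and hence at most $\kappa+1\le K$ after it. The argument can therefore be repeated until all tables are empty, which takes at most $\kappa$ steps. The sum of the removed singletons $\{\zeta\}$ is the required set $Z$. This proves the claim.

**Soundness.** Suppose that $\lambda(\Sigma')\le\kappa/2$. The claim gives a set $Z_i$ for each unknown $X_i$, and these sets are not all empty. For an equation $\sum_a(f_a)_*X_{i_a}=\emptyset$ of $\Sigma$, put
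$$W=\sum_a(\mathrm{id}\times f_a)_*Z_{i_a}.$$
Then $|W|\le8\kappa\le K$. The replacement equations say that $W$ has empty pushforward under every hash $y+B_vw$. By losslessness, $W=\emptyset$.

Choose a $y$ that occurs as a first component in some $Z_i$. The slices $X_i=\{z:(y,z)\in Z_i\}$ solve $\Sigma$, are not all empty, and have size at most $\kappa$. Thus $\lambda(\Sigma)\le\kappa$. ■

### A.4. Completing the proof

Start from the system of Lemma 12, with $\kappa=K/8$, and apply Lemma 13 repeatedly. While the width exceeds $10t$, each round at least halves it. One further round brings it to at most
$$(1+\alpha)t+2\le(1+\alpha)^2\log K+O(\log\log K).$$

There are $O(\sqrt{\log s}\log\log s)$ rounds. Together they multiply the size by $s^{o(1)}$ and divide $\kappa$ by $s^{o(1)}$. The final size is therefore at most $s^{5+1/\alpha}\le K^\alpha$.

Write each unknown set as its indicator vector. The equations are linear in these vectors, so the solutions form a binary linear code of length at most $K^{1+4\alpha+o(1)}$. Its parity checks can be listed in polynomial time. Add coordinates forced to zero until the length is $N=\lceil K^{1+5\alpha}\rceil$.

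If the formula is satisfiable, there is a nonzero codeword of weight at most $K^\alpha\le N^\gamma$. If at most $9/10$ of its clauses can be satisfied, every nonzero codeword has weight at least $K^{1-o(1)}\ge N^{1-6\alpha}=N^{1-\gamma}$. ■
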